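# Square-root savings in learning a cycle of motor motifs by rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

A winnerless competition network activates $n$ motor motifs in a cyclic order. A learner can recover this order by testing one candidate connection per neuron in each period of the teacher. Calvo Tapia, Tyukin, and Makarov showed that $n-1$ periods suffice. We ask how much time can be saved, in the worst case, by learners that use only the outcomes of such tests. For large $n$, every such learner needs more than $n-1-\sqrt n\,\ln^{21}n$ periods. If different neurons may test the same candidate simultaneously, an explicit algorithm needs at most $n-\lfloor\sqrt n/3\rfloor+2$. In that setting the optimal time is therefore $n-n^{1/2+o(1)}$. The lower bound follows from a result on digraphs: for large $n$, a Hamiltonian digraph with minimum out-degree at least $\sqrt n\,\ln^{21}n$ has a second Hamiltonian cycle. This degree condition is best possible up to the logarithmic factor.

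## I. Introduction

An agent that imitates a complex movement must find out in which order its elementary actions, or motifs, are executed. Winnerless competition networks store such an order in their inhibitory couplings [2]. Calvo Tapia, Tyukin, and Makarov [1] proposed a learner that tries a wiring for one period of the teacher, detects which connections are correct, and permutes the others. It finds any of the $(n-1)!$ cyclic orders in at most $n-1$ learning cycles.

The same feedback appears in Permutation Wordle, where the secret is an arbitrary permutation. The rule of Ref. [1] is essentially the circular shift strategy later studied by Kutin and Smithline [3]. Li and Zhu [4] showed that $n$ guesses are necessary in the worst case, even if guesses need not be permutations. Kutin, Smithline, and Vatter [5] proved that, for every $r$, no strategy solves more secrets within $r$ guesses than the circular shift. One might thus expect that the bound of Ref. [1] leaves at most a constant to gain.

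A motor behavior, however, is a *single cycle*, and these lower bounds do not apply under that promise. Here we show that the promise is worth about $\sqrt n$ learning cycles when neurons choose their candidates independently. No learner driven by the tests gains more, up to a power of $\ln n$.

The lower bound leads to digraphs with exactly one Hamiltonian cycle. Bondy and Jackson [6], building on work of Thomassen [7], proved that an undirected graph with this property has a vertex of degree $O(\ln n)$. We show that the corresponding bound for out-degrees is $n^{1/2+o(1)}$. The proof uses several known ideas: patching of cycles [8], preservation of cuts under sampling [10], description of sets by small fingerprints [9], and the adversary that answers "no" whenever it can [11].

## II. Rewiring driven by connection tests

The teacher of Ref. [1] obeys
$$\dot x_i=x_i\Big(1-\sum_j\rho_{ij}x_j\Big)+\epsilon .$$
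Here $\rho_{ii}=1$, $\rho_{il}=\alpha_l\in(0,1)$ if $l$ precedes $i$ in the cycle, and all other couplings equal 2.

Suppose that the learner's neuron $i$ tries $j$ as its predecessor, while the true predecessor is $l$. Under the learning rule of Ref. [1], the weight $\gamma$ of the trial connection satisfies
$$\dot\gamma=x_i\big[(2-\gamma)x_j-(2-\alpha_l)x_l\big].\tag{1}$$
Theorem 2 of Ref. [1] decides from one period of this signal whether $j=l$. As in that work, we take the test to be exact.

Equation (1) does not involve the candidates of the other neurons, so the test does not require the trial wiring to be a permutation. Reversing all arcs lets us speak of successors instead of predecessors.

**Definition 1.** The teacher holds a directed Hamiltonian cycle on $\{1,\dots,n\}$. In each *learning cycle*, every neuron may name one candidate, and the learner is told which candidates are the true successors. The choices may depend on all earlier answers. Let $R(n)$ be the least number of learning cycles that always suffices to determine the teacher's cycle.

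The algorithm of Ref. [1] is a learner of this kind whose candidates always form a permutation. Definition 1 excludes learners that extract further information from the trajectory $x(t)$. Once the order is known, the durations of the motifs can be learned as in Ref. [1].

## III. Optimal speed of learning

### A. Learning algorithm

Suppose that all arcs entering a small group of neurons are known. The teacher's cycle can then be traced through the group. The last neuron reached must leave the group, so it need not test the other members. The time it saves can be passed on to the remaining neurons.

Let $n\ge36$ and $k=\lfloor\sqrt n/3\rfloor$. Divide $P=\{1,\dots,2k^2\}$ into $2k$ groups of size $k$, and let $Q=\{n-k+1,\dots,n\}$. Call a neuron *located* once a test has found its predecessor.

- **S₁.** A neuron outside $P$ is scheduled to test $c$ in cycle $c+1$, for $c=1,\dots,n-k$.
- **S₂.** A neuron in $P$ is scheduled to test $1,\dots,n-k$ in increasing order, starting in cycle 1 and omitting its own group.
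- **S₃.** From cycle $2k^2+2$ on, each group repeats the following while it has an unlocated member. It picks a located member that has not yet been interrupted and *interrupts* that member's schedule for $k+2$ cycles. During this time the member tests the whole group.
- **S₄.** If its scheduled candidate is already located, or its schedule is finished, a neuron tests its next member of $Q$ instead.

Tests of a neuron against itself are idle cycles.

**Theorem 1.** *For $n\ge36$, this algorithm determines the teacher's cycle within $n-\lfloor\sqrt n/3\rfloor+2$ learning cycles.*

The proof is in Appendix A.

### B. Digraphs with a single Hamiltonian cycle

Digraphs have no loops or parallel arcs, but opposite arcs are allowed.

**Theorem 2.** *For all sufficiently large $n$, every Hamiltonian digraph on $n$ vertices with minimum out-degree at least $\sqrt n\,\ln^{21}n$ has at least two Hamiltonian cycles.*

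The proof is in Appendix B. The exponent 21 has not been optimized.

The factor $\sqrt n$ is necessary. For $n\ge4$, divide the vertices into $k=\lfloor\sqrt n\rfloor$ directed paths, each with at least $k$ vertices. Add the following arcs.

- The last vertex of each path points to the other vertices of its path, and to the first vertex of the cyclically next path.
- Every other vertex points to the first vertices of all the other paths.

All out-degrees are at least $k$. A Hamiltonian cycle can enter a path only at its first vertex, so it enters once and must follow that path to the end. It then continues to the next path. The Hamiltonian cycle is therefore unique.

### C. Lower bound on the learning time

**Theorem 3.** *For all sufficiently large $n$,*
$$n-1-\sqrt n\,\ln^{21}n\;<\;R(n)\;\le\;n-\lfloor\sqrt n/3\rfloor+2 .$$
*The lower bound applies, in particular, to learners whose trial wirings are permutations.*

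The proof is in Appendix C.

## IV. Conclusion

For learners driven by the connection test of Ref. [1], the worst-case bound $n-1$ can be lowered by at most $n^{1/2+o(1)}$ cycles. Independent rewiring attains a saving of this size. For arbitrary permutations the same freedom gives no advantage [4,5], so the gain comes from the cyclic nature of the behavior.

Two questions remain open. We do not know whether the logarithmic factor is needed. We also do not know whether a saving of order $\sqrt n$ is possible when every trial wiring must be a permutation. For that restricted class we have proved only the lower bound.

## Appendix A: Proof of Theorem 1

By the end of cycle $2k^2+1$, all arcs entering a group from outside have been found.

Step S₃ can always continue. Start from an unlocated member and go backward along the teacher's cycle to the nearest located neuron. This neuron belongs to the group. It has not been interrupted, since its successor is unlocated. Hence all of $P$ becomes located after at most $k$ interruptions per group.

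Call a member located last the *leader* of its group. A leader is never interrupted. An arc inside a group can be found only by interrupting its tail, so the leader's successor lies outside the group.

We check that every neuron tests all of $Q$ by cycle $n-k+2$.

1. An uninterrupted neuron of $P$ finishes its schedule in cycle $n-2k$, leaving enough time.
2. At least $k$ of the $2k$ leaders have a successor $c\notin Q$. Each such $c$ is located by cycle $c$. This frees $k$ cycles for every neuron outside $P$.
3. An interrupted neuron has each candidate $c$ with $3k^2+2k\le c\le n-k$ scheduled for cycle $c+2$. At least $n-5k^2-3k+1\ge k$ of these candidates have a predecessor outside $P$. Each of those is located by cycle $c+1$, which again frees $k$ cycles.

All schedules end by cycle $n-k+2$. Thus every neuron outside $P$ is located as well. ∎

## Appendix B: Proof of Theorem 2

### 1. Preliminary results

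Notation is local to this appendix. We assume that $n$ is large, and all implied constants are absolute. Put
$$L=\ln n,\qquad \lambda=n^{-1/2}L^{-16},\qquad \theta=n^{-1/2}L^{14},\qquad \delta=\lambda/\theta=L^{-30},$$
$$K=\lceil L^4\rceil,\qquad \tau=L^{23}.$$

Let $H$ be a Hamiltonian cycle of the given digraph $G$, and let $v^+$ be the successor of $v$ on $H$. The *exchange digraph* $D$ has an arc $u\to v$ whenever $u\ne v$ and $(u,v^+)$ is an arc of $G$. Its minimum out-degree is at least $\sqrt nL^{21}-1$.

*Using* $u\to v$ means replacing $(u,u^+)$ by $(u,v^+)$. We then call $u$ a *cut vertex*. Using vertex-disjoint cycles of $D$ turns $H$ into a cycle factor of $G$, that is, a spanning union of disjoint cycles.

A *switch* consists of four arcs of $D$, from two tails $z,z'$ to two heads $q,q'$. Suppose that $z\to q$ and $z'\to q'$ are used, and that $z,z'$ lie on different cycles of the factor. Using the other two arcs instead merges these cycles.

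We will construct a new cycle factor with enough switches to merge all its cycles. Besides the minimax theorem and Brouwer's fixed-point theorem, we use three standard facts.

- *Chernoff's bound.* Let $Y_k\in[0,b]$ be an adapted sequence, and let $\Lambda$ be the sum of its conditional means. For $0<\eta\le1$ and $t>0$,
$$\Pr\Big(\Big|\sum Y_k-\Lambda\Big|>\eta\Lambda+t\Big)\le2e^{-\eta t/(2b)}.$$
- *McDiarmid's inequality* [12]. If changing the $i$th of several independent variables changes $Z$ by at most $c_i$, then $\Pr(|Z-\mathbb EZ|>t)\le2e^{-2t^2/\sum c_i^2}$.
- *Gale's theorem* [13]. Supplies and demands with equal totals can be met by a flow if the net supply of every set is at most the capacity leaving that set.

### 2. A well-spread circulation

For a nonnegative function $h$ on the arcs of $D[U]$, write $h_v=\sum_xh(x,v)$. Call $h$ a *$\mu$-trip from $u$ in $U$* if, for all $v,x\in U$,
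$$h_v\le\mu,\qquad h(v,x)\le\mu\,(h_v+1_{v=u}),\qquad \nu(v):=1_{v=u}+h_v-\sum_xh(v,x)\ge0 .$$
The probability vector $\nu$ is its *end distribution*.

These trips form a polytope. A $\mu$-trip $h$ can be followed by $\mu'$-trips $h^v$ from its endpoints, giving the $(\mu+\mu')$-trip $h+\sum_v\nu(v)h^v$.

From now on let $\kappa=\sqrt nL^{19}$, $\mu=L^2/\kappa$, and $\beta=1/(200nL)$.

Trips will come from the following *descent*. Suppose that a vertex set is ordered, some vertices are terminal, and every other vertex has at least $\kappa$ earlier out-neighbors. Mark vertices independently with probability $\mu$. From a nonterminal vertex, move to its latest marked earlier out-neighbor, stopping if there is none. The expected numbers of arc traversals form a $\mu$-trip. It ends at a terminal vertex with probability at least $1-n(1-\mu)^\kappa\ge0.99$.

**Lemma 1.** *There is a nonempty set $U$ such that every $u\in U$ has a $4\mu$-trip $h^u$ in $U$ with $\beta\le\nu^u(v)\le h^u_v$ for all $v\in U$.*

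*Proof.* Starting from all vertices, repeatedly pass to a nonempty subset of less than $0.9$ times the current size whose minimum out-degree is smaller by at most $2\kappa$. This can happen at most $10L$ times. We obtain a set $U_0$ of size $n_0$ and minimum out-degree $d\ge\sqrt nL^{21}/2$. Every nonempty subset of $U_0$ with minimum out-degree at least $d-2\kappa$ has size at least $0.9n_0$.

Given $U_j$, suppose that there are $u_j\in U_j$ and a nonempty $T_j\subseteq U_j$ such that every $3\mu$-trip from $u_j$ in $U_j$ satisfies
$$\nu(T_j)<|T_j|/(100n_0).\tag{B1}$$
Delete $T_j$. Then delete, one at a time, any vertex with at least $\kappa$ out-neighbors among all vertices deleted from $U_0$ so far. Call the result $U_{j+1}$. Every nonempty $U_j$ has minimum out-degree at least $d-\kappa$.

We first note the following property.

(∗) *If $T\subseteq U_j$ and $|T|>n_0/10$, then every vertex of $U_j$ has a $\mu$-trip in $U_j$ with $\nu(T)\ge0.99$.*

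Indeed, enlarge $T$ by successively adding vertices with at least $\kappa$ out-neighbors in it. The remainder has size below $0.9n_0$ and minimum out-degree at least $d-2\kappa$, so it is empty. A descent gives (∗).

Suppose that the process deletes everything, and let $U_J$ be the last nonempty set. For $w\in U_J$, choose a $\mu$-trip from $w$ in $U_J$ whose end distribution $\nu_w$ maximizes $\sum_v\min(\nu_w(v),1/(2n_0))$. Then $\nu_w(v)\ge1/(2n_0)$ for all but $n_0/10$ vertices $v\in U_J$. Otherwise, mixing in a trip from (∗) would increase the sum at rate at least $0.99-1/2$.

Since $|U_J|\ge0.9n_0$, counting pairs gives a set $V'\subseteq U_J$ with $|V'|\ge n_0/2$ and the following property. Each $v\in V'$ satisfies $\nu_w(v)\ge1/(2n_0)$ for at least $n_0/2$ choices of $w$.

Now descend in the order of deletion, with the vertices of all the sets $T_j$ terminal. Let $q_j(v)$ be the probability that the descent from $v$ ends in $T_j$. Then $\sum_jq_j(v)\ge0.99$ for $v\in U_J$.

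Stopping the descent just before it leaves $U_j$ does not decrease this probability. Hence a $2\mu$-trip from $w$ in $U_j$ places mass at least $Q_j(w)=\sum_v\nu_w(v)q_j(v)$ on $T_j$. By (∗) and (B1), we have $Q_j(w)<|T_j|/(50n_0)$ for all but $n_0/10$ vertices $w\in U_J$. Summing over these $w$ gives
$$|T_j|/50\ \ge\ 0.2\sum_{v\in V'}q_j(v).$$
Summing over $j$ gives $n_0/50\ge0.099\,n_0$, a contradiction.

Thus the process stops at a nonempty set $U$. For all $u\in U$ and $T\subseteq U$, some $3\mu$-trip from $u$ in $U$ has $\nu(T)\ge|T|/(100n)$.

Given weights $y_1\ge y_2\ge\dots\ge0$ on $U$ with sum 1, some index $k$ satisfies $ky_k\ge1/(2L)$. Taking $T$ to be the first $k$ vertices gives $\sum_vy_v\nu(v)\ge\beta$. By the minimax theorem, a single $3\mu$-trip from $u$ has $\nu\ge\beta$ everywhere.

Finally, precede these trips by one step to a uniformly random out-neighbor in $U$. This gives $4\mu$-trips that also satisfy $\nu^u(v)\le h^u_v$. ∎

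Write $\bar A=U\setminus A$. A *circulation* is a nonnegative function $f$ on arcs whose inflow and outflow have the same value $\pi_v$ at each vertex $v$.

**Lemma 2.** *There is a circulation $f$ on $D[U]$ with these properties.*

1. *$\theta\le\pi_v\le1/L$ and $f(u,v)\le\lambda\pi_u\le\delta\pi_u\pi_v$.*
2. *$f(A,\bar A)\ge\theta\min(|A|,|\bar A|)$ for every $A\subseteq U$.*
3. *Lay out $U$ on a circle in the order of $H$, giving $v$ an interval of length $\pi_v$ and placing $v$ at its left endpoint. The ends of every arc with $f>0$ are at distance at least $L^5$.*

*Proof.* Put $N=4\theta/\beta$ and $R=L^6$. For a nonnegative vector $\sigma$ on $U$ with total $N$, define
$$h=\sum_u\sigma_uh^u,\qquad \nu=\sum_u\sigma_u\nu^u,\qquad m_v=h_v+\sigma_v .$$
Then $4\theta\le\nu(v)\le h_v\le4\mu N\le1/L$ and $h(u,v)\le4\mu m_u$.

Let $\rho(u,v)$ be the smaller $m$-mass of the two closed cyclic intervals with ends $u,v$. Choose a continuous function $\psi$ with values in $[0,1]$, equal to 1 on $[0,R]$ and to 0 on $[2R,\infty)$. Set $s(u,v)=\psi(\rho(u,v))\,h(u,v)$.

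For fixed $u$, the vertices $v$ with $\rho(u,v)<2R$ have total mass at most $4R$, so there are at most $R/\theta$ of them. The inflow and outflow of $s$ therefore satisfy
$$s_{\rm in}(v)\le16\mu R\le\theta,\qquad s_{\rm out}(v)\le4\mu m_vR/\theta\le m_v/2 .$$
Thus $\sigma\mapsto\nu-s_{\rm in}+s_{\rm out}$ maps the simplex continuously into itself. At a fixed point, $f=h-s$ is a circulation.

At this point $\pi_v\ge h_v-\theta\ge3h_v/4$ and $m_v\le2h_v+m_v/2$. Hence $m_v\le6\pi_v$, which gives property 1. Arcs with $f>0$ have $\rho>R$, which gives property 3.

For property 2, we may assume $\sigma(A)\ge N/2$, because $f(A,\bar A)=f(\bar A,A)$. Trips starting in $A$ give $h(A,\bar A)\ge(N/2)\beta|\bar A|=2\theta|\bar A|$. Subtracting $s$ removes at most $\theta|\bar A|$. ∎

### 3. Random wires and their cuts

Divide the circle into blocks of equal length $K'\in[K,2K]$. Independently for each block, choose a uniform point and toss a fair coin. If a block has heads and the next block has tails, start an interval of length $K$ at the chosen point. These intervals are disjoint, and we call them *wires*.

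Each wire consists of $K$ unit *windows*. The $j$th windows of all wires form *layer* $j$. Every window has $\pi$-mass $1+O(1/L)$, and no arc with $f>0$ lies within one window.

In a fixed layer, independently declare each window a *gadget window* or a *closing window*, with equal probabilities. In each closing window $I$, choose one *representative* $v$ with probability $\pi_v/\pi(I)$.

Put $a=8K'$ and define four weight vectors, which vanish except as indicated:

- $\omega=a$ on gadget windows;
- $\omega'=2a$ on the first halves of gadget windows;
- $\zeta=a$ on closing windows;
- $\xi_v=a\pi(I)/\pi_v$ at the representative $v$ of $I$.

Every coordinate has mean 1. Conditional on the windows and their types, $\xi$ has mean $\zeta$.

For weight vectors $y,y'$, write
$$f_{y,y'}(A)=\sum_{u\in A,\,v\in\bar A}f(u,v)y_uy'_v .$$
For a *fingerprint* $S\subseteq U$, define
$$B_S=\Big\{u:\sum_{v\in S}f(u,v)\ge\lambda L^2\pi_u/2\Big\},\qquad b_S=f(B_S,\bar B_S).$$
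In particular, $B_\emptyset=\emptyset$.

**Lemma 3.** *With probability $1-e^{-\Omega(L^2)}$, the following hold for all $y,y'\in\{\omega,\omega',\zeta,\xi\}$, all $u\in U$, all nonempty $S$, and $B\in\{B_S,\bar B_S\}$:*
$$\sum_vf(u,v)y_v,\ \ \sum_vf(v,u)y_v=(1+O(1/L))\,\pi_u,\tag{B2}$$
$$f_{y,y'}(B)=b_S+O(b_S/L+\tau|S|),\tag{B3}$$
$$\theta\,y(B)=O(\theta|B|+\tau|S|).\tag{B4}$$

*Proof.* First exclude $\xi$. Attach the type of each window to the block where its wire starts. A coordinate $y_v$ depends only on the block of $v$ and its two neighbors. By property 3, the weights at the two ends of an arc are independent. Hence $f_{y,y'}(B)$ has mean $b_S$.

Changing one block affects weights on a set of $\pi$-mass $O(K)$. It changes $f_{y,y'}(B)$ by at most $4a^2c_i$, where $c_i$ is the flow on arcs from $B$ to $\bar B$ that meet this set. We have $c_i=O(K)$ and $\sum c_i=O(b_S)$. McDiarmid's inequality therefore bounds the failure probability of (B3) by
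$$2e^{-\Omega(\tau|S|/(K^5L))}=2e^{-\Omega(L^2|S|)}.$$
This is summable over $S$, since there are at most $n^k$ fingerprints of size $k$.

For (B2), the sum of squared changes is $O(K^3\delta\pi_u^2)$. For the left side of (B4), it is $O(K^3\theta|B|)$. The same inequality gives both estimates.

Now condition on windows and types satisfying these bounds. Every form linear in $\xi$ is a sum of independent terms, with mean given by replacing $\xi$ with $\zeta$. The terms are $O(a\delta\pi_u)$ in (B2) and $O(a)$ in (B3) and (B4). Chernoff's bound with $\eta=1/L$ applies.

For $f_{\xi,\xi}(B)$, reveal the representatives one at a time. Let $Y_k$ be the contribution of arcs between the $k$th representative and earlier ones. We have $Y_k=O(a)$ as long as the earlier representatives respect the upper bounds in (B2). Replace $Y_k$ by zero if they do not.

When (B2) holds, the conditional means add up to $\sum Y'_k$. Here $Y'_k$ is the contribution of arcs between the $k$th representative and later windows, with those windows weighted by $\zeta$. The $Y'_k$ are independent, are $O(a)$, and have total mean $f_{\zeta,\zeta}(B)$. Two applications of Chernoff's bound finish the proof. ∎

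Call a layer *regular* if (B2)–(B4) hold. By Markov's inequality, we can fix the wires so that every layer is still regular with probability $1-e^{-\Omega(L^2)}$ over its types and representatives. By (B2), there are at least two wires.

**Lemma 4.** *In a regular layer, take $y\in\{\omega',\xi\}$ and $A\subseteq U$. Put $\Phi=f_{y,y}(A)+f_{y,y}(\bar A)$ and $\Pi(X)=\sum_{v\in X}\pi_vy_v$. There are $S$ and $B\in\{B_S,\bar B_S\}$ such that*
$$\Pi(A\triangle B)\le5\Phi,\qquad b_S=O(\Phi),\qquad \tau|S|=O(\Phi/L).\tag{B5}$$
*Moreover, $f_{y,y}(A)\ge\Phi/3$. If $\Pi(A),\Pi(\bar A)\ge a/2$, then $\Phi\ge a/10$.*

*Proof.* By symmetry, assume $y(A)\le y(\bar A)$. Put each $v\in A$ into $S$ independently with probability $\lambda L^2y_v\le1$. By Markov's and Chernoff's bounds, some outcome has $|S|\le2\lambda L^2y(A)$ and, for every $u$,
$$\Big|\frac1{\lambda L^2}\sum_{v\in S}f(u,v)-\sum_{v\in A}f(u,v)y_v\Big|\le\pi_u/4 .$$
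Take $B=B_S$. By (B2), every $u\in A\triangle B$ sends weight at least $\pi_uy_u/5$ across the cut defined by $A$. Hence $\Pi(A\triangle B)\le5\Phi$.

It follows that $f_{y,y}(B)=O(\Phi)$, so (B3) gives $b_S=O(\Phi+\tau|S|)$. If $S$ is nonempty, property 2 and (B4) give
$$\theta y(A)\le\theta\min(y(B),y(\bar B))+5\Phi=O(\Phi+\tau|S|).$$
Thus $\tau|S|\le2\tau\delta L^2\,\theta y(A)=O(L^{-5})(\Phi+\tau|S|)$, proving (B5). For empty $S$, the last two bounds in (B5) are trivial.

The difference $f_{y,y}(A)-f_{y,y}(\bar A)$ is the sum over $A$ of weighted outflow minus inflow. By (B2), replacing $A$ with $B$ changes it by $O(\Phi/L)$. For $B$ it is $O(\Phi/L)$, by (B3) and (B5). This proves $f_{y,y}(A)\ge\Phi/3$.

Finally, if $S$ is empty, then $\Pi(A)\le5\Phi$. Otherwise $\Phi=\Omega(L\tau)\ge a$. ∎

### 4. Merging components within a layer

Temporarily delete one arc of $H$ whose tail lies in the last window of each wire. This leaves one path per wire. We process layers $1,2,\dots$ in order. In each layer we use disjoint cycles of $D$ and record some switches, each with two disjoint arcs used.

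Let $\Gamma$ be the undirected graph formed by the current arcs and by the four arcs of $G$ corresponding to each recorded switch. The unprocessed part of a wire, up to its deleted arc, is a pendant path of $\Gamma$. Its component is the *color* of the wire.

We maintain that every component contains the first vertex of one of the initial paths. Following current arcs from that vertex leads to a deleted arc. Thus every component is the color of some wire.

During a layer, a cut vertex *carries* the color $\chi$ if following current arcs backward from it leads into the old component $\chi$. There are two rules.

- The first cut vertex of a window carries the color of its wire.
- If $s\to t$ is used, the next cut vertex after $t$ in that window carries whatever $s$ carries.

Cutting only shortens the pendant paths of old components. Hence, if every cut vertex carries a color, no new component appears and the maintained property persists.

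**Lemma 5.** *If there are $c\ge2$ colors before layer $j<K$, the layer can be processed so that at most $c(1-L^{-2}/10)$ remain.*

*Proof.* Choose the types and representatives at random, and suppose that the layer is regular.

On arcs between gadget windows put $w(u,v)=af(u,v)$. By (B2), each vertex $v$ of a gadget window has $w$-inflow and $w$-outflow $(1+o(1))\pi_v$. Its outflow into first halves is $(1/2+o(1))\pi_v$.

*Step 1: switches.* Give nonnegative weights to switches, maximizing their total, so that the load on each arc is at most $w$. The unsaturated arcs contain no switch.

Call $z$ *good* if the switches with tail $z$ have total weight at least $\pi_z/8$. Any other vertex of a gadget window has unsaturated outflow at least $\pi_z/2$. It therefore has at least $d'=1/(2a\lambda)=\Omega(\sqrt nL^{12})$ unsaturated out-arcs.

Two such vertices share at most one unsaturated out-neighbor. Any $k$ of them therefore reach at least $kd'-k^2/2$ vertices. Taking $k=\lfloor\sqrt n\rfloor$ shows that fewer than $\sqrt n$ vertices fail to be good.

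*Step 2: a local shift.* Given $x$, choose a uniform point in the interval of length $\pi_x$ immediately following the interval of $x$. The *shift* of $x$ is the vertex whose interval contains this point.

A given point can be reached from only $O(L)$ vertices $x$. Indeed, the distances from their right endpoints to this point at least double successively, and all but the first lie in $[\theta,1]$. Consequently each $z$ is a possible shift of only $O(L)$ vertices, and
$$\sum_x\pi_x\Pr(z\mid x)=O(L\pi_z).\tag{B6}$$

*Step 3: gadgets.* A color $\chi$ is *active* if both it and some other color have a gadget window. Apply Lemma 4 with $y=\omega'$. The arcs between first halves that leave an active color have total $w$-weight at least $1/120$.

Independently, with probability $L^{-2}$, each active color proposes the following gadget.

1. Choose one of these leaving arcs $u\to y$, with probability proportional to $w$.
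2. Choose $y'$ in the second half of the window of $y$, proportionally to $\pi$. Choose an arc $y'\to x$ into a first half, proportionally to $w$.
3. Let $z$ be the shift of $x$. It lies after $x$ in the same window. Abandon the proposal if $z$ is not good.
4. Choose a switch with tail $z$, proportionally to its weight. Call its other tail $z'$ and its heads $q,q'$. If $z'$ lies strictly between $x$ and $z$ in their window, exchange the names $z,z'$.
5. Choose an arc $u'\to z$, proportionally to $w$.

The gadget's arcs are
$$u\to y,\qquad y'\to x,\qquad z\to q,\qquad z'\to q',\qquad u'\to z.$$

Sum the probabilities over all colors. Each arc occurs in items 1 and 2 with expected multiplicity $O(L^{-2}w)$. By (B6), each switch is chosen with expected multiplicity $O(1/L)$ times its weight. It follows that the expected multiplicities in all proposals are
$$O(w(s,t)/L)\ \text{ for an arc }s\to t,\qquad O(\pi_v/L)\ \text{ for a vertex }v.\tag{B7}$$

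Retain a completed proposal if:

- none of $x,z,z',q,q'$ shares a window with $u$ or $y$;
- $u'$ shares no window with another vertex of the gadget;
- it shares no window with another completed proposal.

A proposal is retained with probability $1-o(1)$. To see this, condition on $u,y,y'$. The shift in item 3 equals any given vertex with probability $O(a\lambda L)$. It fails to be good with probability $O(\sqrt n\,a\lambda L)=o(1)$. Each switch is chosen with probability $O(a\delta L)$ times its weight, so it meets a given window with probability $o(1)$. Given all the other choices, $u'$ lies in a given window with probability $O(a\delta)$. Finally, independence and (B7) bound the probability of meeting another proposal by $O(1/L)$.

The arcs of a retained gadget form vertex-disjoint paths, including when $z'=x$. Also, $q$ and $q'$ share no window with $z$ or $z'$. Suppose for now that all the paths are closed into disjoint cycles through representatives.

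The vertex $z$ is the next cut vertex after $x$, so it carries the same color as $y'$. If $z'$ follows $z$ in the same window, it carries the color of the wire of $u'$. Otherwise it is the first cut vertex of its window and carries the color of that wire. In either case, call its color $\chi'$.

If $\chi'\ne\chi$, keep the arc $u\to y$. Then $z$ carries $\chi$. If $\chi'=\chi$, omit this arc and leave $u,y$ uncut. Then $z$ carries the color of the wire of $y$, which differs from $\chi$. In both cases, recording the switch joins $\chi$ to a different color.

Every cut vertex carries a color. Besides $y',z,z'$, only $x$ and the later of $q,q'$ can fail to be first in their windows. The first case occurs when $z'$ precedes $x$, and then the arc used into $z'$ comes from a representative. In the second case, the arc used into the earlier head comes from $z$ or $z'$.

*Step 4: closing the paths.* The last vertex $e$ of each gadget path supplies one unit to the representatives $v$, proportionally to $f(e,v)\xi_v$. Its first vertex $s$ demands one unit, proportionally to $f(v,s)\xi_v$. Let $\Delta(A)$ be the supply minus the demand in a set $A$.

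We bound these quantities by sums over all vertices and arcs of all completed proposals. These sums have independent nonnegative contributions from different colors.

By (B2) and (B7), the expected bound on supply and demand at any representative is $O(1/L)$. One proposal contributes $O(a\delta)$. Thus all supplies and demands are $O(1/L)$, except with probability $e^{-\Omega(L^2)}$.

Next take $B\in\{B_S,\bar B_S\}$. The contribution of one path to $\Delta(B)$ is at most the sum of three quantities:

- the number of its arcs crossing the cut defined by $B$;
- the fraction of its supply sent across that cut;
- the fraction of its demand drawn across that cut.

By (B2), (B3), and (B7), the sum of these bounds over all proposals has mean $O((b_S+\tau|S|)/(aL))$. Each proposal contributes $O(1)$. Chernoff's bound and a union bound over $S$ give
$$\Delta(B)=O\big((b_S/L+\tau|S|)/a\big)$$
simultaneously for all $S$, except with probability $e^{-\Omega(L^2)}$. For empty $S$, we have $\Delta(B)=0$ exactly.

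Now let $A$ be any set of representatives, and apply Lemma 4 with $y=\xi$. The set $A\triangle B$ contains $O(\Phi/a)$ representatives. Therefore
$$\Delta(A)\le O\big(\Phi/(aL)\big)\le f_{\xi,\xi}(A)/(4a).$$
By Gale's theorem, the supplies and demands can be met with arc capacities $f(u,v)\xi_u\xi_v/(4a)$. By (B2), the total flow through each representative is at most $1/4+o(1)<1$.

Integrality of network flows now gives vertex-disjoint paths through representatives, from the last vertices of the gadget paths to their first vertices. Each contains at least one representative. This closes the gadget paths as required.

*Step 5: counting mergers.* Each color is active with probability at least $1/4$. All the exceptional events have probability $e^{-\Omega(L^2)}$. Hence some outcome closes at least $cL^{-2}/5$ retained gadgets. Their proposing colors are distinct, and each is joined to another color. The number of colors drops by at least $cL^{-2}/10$. ∎

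### 5. Proof of the theorem

Initially there are between 2 and $n$ colors. By Lemma 5, only one remains after $O(L^3)<K$ layers. Restore the temporarily deleted arcs. We obtain a cycle factor that becomes connected when the unused arcs of the recorded switches are added.

If the factor has several cycles, some switch has its two used arcs on different cycles. Changing that switch merges them and leaves the connected union unchanged. Repeating this operation gives a Hamiltonian cycle of $G$.

At least one vertex $v$ was cut, and its successor is no longer $v^+$. The new cycle therefore differs from $H$. ∎

## Appendix C: Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, consider a learner that always determines the cycle within $r$ learning cycles.

An adversary maintains a digraph $G$, initially complete, and processes the tests one at a time. If $G$ remains Hamiltonian without the tested arc, the adversary answers "no" and removes the arc. Otherwise it answers "yes". A confirmed arc belongs to every Hamiltonian cycle of the current digraph, and hence of every later one.

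At the end, every Hamiltonian cycle of $G$ is consistent with all the answers. There must therefore be exactly one. Each neuron has made at most $r$ tests, so every out-degree is at least $n-1-r$. Theorem 2 gives
$$n-1-r<\sqrt n\,\ln^{21}n .\qquad∎$$

## References

[1] C. Calvo Tapia, I. Y. Tyukin, and V. A. Makarov. Fast social-like learning of complex behaviors based on motor motifs. Phys. Rev. E **97**, 052308 (2018); arXiv:2402.02226.

[2] M. Rabinovich, A. Volkovskii, P. Lecanda, R. Huerta, H. Abarbanel, and G. Laurent. Dynamical encoding by networks of competing neuron groups: Winnerless competition. Phys. Rev. Lett. **87**, 068102 (2001).

[3] S. A. Kutin and L. M. Smithline. Permutation Wordle. arXiv:2408.00903 (2024).

[4] R. Li and S. Zhu. Playing Mastermind with Wordle-like feedback. arXiv:2209.13147 (2022).

[5] S. Kutin, L. Smithline, and V. Vatter. Permutation Wordle. arXiv:2609.01874 (2026).

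[6] J. A. Bondy and B. Jackson. Vertices of small degree in uniquely Hamiltonian graphs. J. Combin. Theory B **74**, 265 (1998).

[7] C. Thomassen. Independent dominating sets and a second Hamiltonian cycle in regular graphs. J. Combin. Theory B **72**, 104 (1998).

[8] R. M. Karp. A patching algorithm for the nonsymmetric traveling-salesman problem. SIAM J. Comput. **8**, 561 (1979).

[9] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. Discrete Math. **41**, 167 (1982).

[10] D. R. Karger. Random sampling in cut, flow, and network design problems. Math. Oper. Res. **24**, 383 (1999).

[11] E. C. Milner and D. J. A. Welsh. On the computational complexity of graph theoretical properties. Proc. Fifth British Combinatorial Conference, 471 (1976).

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148 (Cambridge Univ. Press, 1989).

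[13] D. Gale. A theorem on flows in networks. Pacific J. Math. **7**, 1073 (1957).
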